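# A Throughput Optimal Policy with Size-Independent Mean Waiting Time for a Quantum Switch with Two-Party Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quantum switch of Vasantam and Towsley, in which $K$ links generate Bell pairs independently and each pair survives for one time-slot. They proved that Max-Weight scheduling is stable on the whole capacity region. For two-party requests with independent arrival streams, we show that full throughput can be combined with a mean waiting time that does not grow with the switch. The policy is Max-Weight applied to head-of-line ages.

At load $1-\epsilon$, its waiting time averaged over all requests is $O(\epsilon^{-3})$ for Bernoulli, Poisson or bounded arrivals, and $O(\epsilon^{-4})$ for arrivals with finite second moments. The constants depend only on the smallest success probabilities and on the burstiness of the arrivals. The exponent $3$ is the best possible for this policy, and no policy can guarantee a smaller exponent to every request type. With three-party requests, there are switches at a fixed load on which every policy has mean waiting time $\Omega(\log K)$.

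## I. INTRODUCTION

Quantum key distribution, distributed sensing and distributed quantum computing all consume entanglement shared by distant users. A quantum switch supplies it by generating Bell pairs with individual users and joining them through swapping measurements. Both steps can fail, and near-term memories hold a pair only briefly. The set of requests that can be served therefore changes at random in every slot.

Vasantam and Towsley [1] modeled such a switch with $K$ links, $M$ request types and a lifetime of one slot. Their main theorem says that a Max-Weight policy is stable for every rate vector in the capacity region. This leaves open how long requests wait in a large switch. The drift constant in their proof can be exponentially small in $K$. A more careful drift argument gives a backlog of order $M/\epsilon$ at load $1-\epsilon$. When all pairs of users make requests, the resulting bound on the waiting time still grows linearly with $K$.

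We ask whether a single policy can be throughput optimal and also have, at each load below capacity, a mean waiting time independent of $K$ and $M$. With independent arrival streams, the answer is yes for two-party requests and no for three-party requests.

*Related work:* The analysis in [1] has been extended to limited memory [2] and to longer lifetimes [3]. For longer lifetimes, polynomial-time policies are known to achieve a fraction of the capacity region [4]. These are throughput guarantees, and they do not give size-independent waiting times.

In classical networks, size-independent delay is known for an ON/OFF uplink or downlink [5], and for maximal scheduling on a reduced region [6]. For an $n\times n$ input-queued switch, whose ports are always available, batching gives delay $O(\epsilon^{-2}\log n)$ [7]. Under uniform traffic this was recently improved to $O(\epsilon^{-1-\eta}\log(n/\epsilon))$ for every $\eta>0$ [8]. We know of no earlier size-independent bound on the full capacity region for matching constraints with randomly available vertices. The policy itself is not new: scheduling by head-of-line age, and its throughput optimality, go back to [9], [10].

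Our proof is related to work on stochastic matching and vertex cover, which are one-shot problems without queues. Near-independence of unmatched vertices was used in [11]. Behnezhad [12] bounded their total covariance by a multiple of the expected matching size under edge failures; see also [13], [14]. Inequality (5) below is a version of that principle for vertex failures. Lemma 1 is a weighted analogue of the step in [15] that commits to a fixed vertex set and leaves few edges uncovered. Graphs made of large induced matchings are a known obstruction in stochastic matching with correlated failures [16]. Our Theorem 2 uses the graphs of [17], and builds the required correlations out of independent links.

*Our Contributions:*

- For two-party requests with independent arrival streams, we bound the mean waiting time independently of $K$, $M$ and the traffic pattern, at every load below capacity. The policy computes one maximum-weight matching per slot. It does not know the arrival rates, the link probabilities or the load.
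- For Bernoulli arrivals and success probabilities bounded away from zero, we show that its worst-case exponent in $1/\epsilon$ is exactly $3$. We also give lower bounds for all policies: exponent $3$ for the worst type and exponent $2$ for the average request.
- We show that no size-independent bound holds once three-party requests are allowed.

Section II describes the model, and Section III defines the policy. Section IV states the results, Section V proves them, and Section VI concludes.

## II. SYSTEM MODEL

The switch has links $1,\dots,K$. In each slot, link $u$ is *up*, meaning that it holds a Bell pair, with probability $p_u>0$. This happens independently across links and slots, and unused pairs are lost. We write $S(n)$ for the set of up links in slot $n$, and $S$ for a generic copy.

A request of type $i\in\{1,\dots,M\}$ needs the links in a set $\mathcal L_i$. These sets are distinct and have at least two elements. Let $r=\max_i|\mathcal L_i|$. The switch is *two-party* if $r=2$. The types are then the edges of an arbitrary graph on the links.

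A *matching in $S$* is a set of types whose link sets are disjoint and contained in $S$. In slot $n$, the switch observes $S(n)$ and chooses a matching $\pi(n)$ in $S(n)$ among the types with waiting requests. For each $i\in\pi(n)$ it attempts a swap, which succeeds independently with probability $q_i>0$. On success, the oldest request of type $i$ leaves.

At the end of slot $n$, a batch of $A_i(n)$ requests of type $i$ arrives. We assume that the batches are independent across types and slots, identically distributed in $n$, and independent of links and swaps. They have means $\lambda_i>0$ and finite second moments. Independence across types is not assumed in [1], and our proof needs it.

## III. NOTATION AND PRELIMINARY RESULTS

Let $Q_i(n)$ be the number of type $i$ requests present at the start of slot $n$. For a nonnegative vector $\mathbf x$, let $|\mathbf x|$ be the sum of its entries. A request that arrived in slot $m$ has *age* $n-m$ in slot $n$. Let $a_i(n)$ be the age of the oldest waiting request of type $i$, with $a_i(n)=0$ if there is none.

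Our bounds use three parameters:
$$
\gamma=q_{\min}\,p_{\min}^{\,r},\qquad
\sigma^2=\max_i\frac{\mathbb E[A_i^2]}{\lambda_i},\qquad
\beta=\sup_{i,\;k\ge0}\mathbb E[A_i-k\mid A_i>k].
$$
The supremum is over integers $k$ with $\mathbb P(A_i>k)>0$, and it may be infinite. Both $\sigma^2$ and $\beta$ are at least $1$. We have $\beta=1$ for Bernoulli arrivals, $\beta\le2$ for Poisson arrivals of rate at most one, and $\beta\le b$ for batches of size at most $b$.

**Definition 1 (Slack).** The vector $\boldsymbol\lambda$ has slack $\epsilon\in(0,1)$ if there is a random matching $\pi^*$ in $S$ such that $\lambda_i\le(1-\epsilon)\,q_i\,\mathbb P(i\in\pi^*)$ for all $i$.

Every vector in the capacity region of [1] has some positive slack.

**Definition 2 (Oldest-first scheduling).** Put $w_i(n)=q_ia_i(n)$. In slot $n$, choose a matching $\pi(n)$ in $S(n)$ that maximizes $\sum_{i\in\pi}w_i(n)$. Ties are broken by a fixed order.

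This is the policy of [1] with ages in place of queue lengths. For $r=2$, it takes polynomial time per slot by Edmonds' algorithm.

For $\mathbf w\ge0$, define
$$
H(\mathbf w)=\mathbb E\Big[\max_{\pi\text{ in }S}\sum_{i\in\pi}w_i\Big].
$$
If $\boldsymbol\lambda$ has slack $\epsilon$, comparison with $\pi^*$ gives, for all $\mathbf w\ge0$ and all links $u$,
$$
\sum_i\frac{\lambda_i}{q_i}w_i\le(1-\epsilon)H(\mathbf w),\qquad
\ell_u:=\sum_{i:\,u\in\mathcal L_i}\frac{\lambda_i}{q_i}\le(1-\epsilon)p_u. \tag{1}
$$

Finally, write $\langle X\rangle_T=T^{-1}\sum_{n<T}\mathbb E[X(n)]$. For any policy started from the empty state, define
$$
W=\limsup_{T\to\infty}\frac{\langle|\mathbf Q|\rangle_T}{|\boldsymbol\lambda|},\qquad
W_i=\limsup_{T\to\infty}\frac{\langle Q_i\rangle_T}{\lambda_i}.
$$
By Little's law, these are the mean waiting times of all requests and of type $i$ requests.

## IV. MAIN RESULTS

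As in [1], the switch is *stable* if, from every initial state, $\mathbf Q(n)$ converges in distribution to a vector $\mathbf Q(\infty)$ with finite mean.

**Theorem 1.** *In the model of Section II, suppose that $\boldsymbol\lambda$ has slack $\epsilon$. Then oldest-first scheduling stabilizes the switch. If the switch is two-party, then both $W$ and $\mathbb E|\mathbf Q(\infty)|/|\boldsymbol\lambda|$ are at most*
$$
\min\left\{\frac{10^3\,\beta}{\gamma\,\epsilon^3},\ \frac{2\cdot10^4\,\sigma^2}{\gamma^2\epsilon^4}\right\}.
$$

*Proof.* See Section V-A.

The factor $1/\gamma$ is unavoidable. If all links have the same $p$ and all types have the same $q$, even a lone request waits $1/\gamma$ slots on average. The next theorem concerns the power of $\epsilon$.

**Theorem 2.** *For every $\eta>0$, there is a sequence of two-party switches with Bernoulli arrivals, all $q_i=1$, all $p_u\ge1/2$, and slack $\epsilon\to0$, such that:*

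*(a) under oldest-first scheduling, $W\ge\epsilon^{-(3-\eta)}$;*

*(b) under every policy, $\max_iW_i\ge\epsilon^{-(3-\eta)}$ and $W\ge\epsilon^{-(2-\eta)}$.*

*Proof.* See Section V-B.

In these examples, $K$ is polynomial in $1/\epsilon$. Part (b) therefore shows that the bound of [8] for classical switches cannot be extended to all two-party quantum switches.

The restriction to two parties in the waiting time bound is also necessary.

**Theorem 3.** *There are constants $\epsilon,c>0$ and switches with arbitrarily large $K$, with $r=3$, all $p_u=q_i=1$, and Bernoulli arrivals of slack $\epsilon$, on which every policy has $W\ge c\log K$.*

*Proof.* See Section V-C.

## V. PROOFS

### A. Proof of Theorem 1

Under oldest-first scheduling, the total age of the waiting requests rises at rate $|\mathbf Q|$ and falls at rate $H(\mathbf w)$. We therefore bound $|\mathbf Q|$ by a fraction of $H(\mathbf w)$ plus an error. Treating each queue separately would give an error of order $M$. Instead, we assign prices to the links so that few types have weight above their price (Lemma 1). We then count the requests below the prices all at once (Lemma 2).

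Set $\delta=\epsilon/4$. For prices $\mathbf y\in\mathbb R_+^K$, put
$$
y(i)=\sum_{u\in\mathcal L_i}y_u,\qquad w^{\mathbf y}_i=(w_i-y(i))_+ .
$$
Let $\nu(\mathbf w)$ be the expected size of a largest matching in $S$ among the types with $w_i>0$.

**Lemma 1.** *Let $r=2$. For every $\mathbf w\ge0$, there is $\mathbf y\ge0$ such that*
$$
(1-\delta)\,\mathbf p\cdot\mathbf y+H(\mathbf w^{\mathbf y})\le H(\mathbf w), \tag{2}
$$
$$
\#\{i:w_i>y(i)\}\le\frac{4\,\nu(\mathbf w)}{\delta^2p_{\min}^2}. \tag{3}
$$

*Proof.* Discard the types with $w_i=0$. Fix $\zeta>0$. Let $\xi_1,\dots,\xi_K$ be uniform on $[0,\zeta]$, independent of each other and of $S$. Define
$$
\Phi(\mathbf y)=\mathbb E\Big[\max_{\pi\text{ in }S}\sum_{i\in\pi}\big(w_i-y(i)-\xi(i)\big)\Big].
$$
For fixed $\mathbf y$, two matchings that cover different sets of links almost surely have different weights. So, almost surely, all optimal matchings in a given set $S$ cover the same links. Call these links *covered*. By dominated convergence, $\partial\Phi/\partial y_u=-\mathbb P(u\text{ is covered})$.

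Choose $\mathbf y\ge0$ to minimize $(1-\delta)\mathbf p\cdot\mathbf y+\Phi(\mathbf y)$. A minimizer exists because $\Phi$ is continuous and nonnegative. All partial derivatives of the objective are nonnegative there. Hence, if $X_u$ indicates that $u$ is up but not covered,
$$
\mathbb E[X_u]\ge\delta p_u . \tag{4}
$$

We claim that
$$
\sum_{u<v}|\operatorname{Cov}(X_u,X_v)|\le4\,\nu(\mathbf w). \tag{5}
$$
Let $\mathbf X^{(z)}$ be the value of $\mathbf X$ when link $z$ is forced down. Put $\Delta_z=\mathbf X-\mathbf X^{(z)}$, and let $\mathbf e_u$ denote a unit vector. There are three cases.

- If $z$ is down, then $\Delta_z=0$.
- If $z$ is up and uncovered, an optimal matching stays optimal without $z$. So $\Delta_z=\mathbf e_z$.
- If $z$ is covered, take optimal matchings with and without $z$. In their symmetric difference, the component of $z$ is a path from $z$ to some $v\ne z$. Exchange the two matchings along this path. Each remains feasible for its problem and their total weight is unchanged, so both remain optimal. The two covered sets therefore differ exactly in $z$ and $v$, and $\Delta_z=\pm\mathbf e_v$.

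Let $\mathcal G_z$ be generated by the independent pairs $(\mathbf 1\{u\in S\},\xi_u)$ with $u\le z$. Put $g_z=\mathbb E[\Delta_z\mid\mathcal G_z]$ and $\bar g_z=\mathbb E[\Delta_z\mid\mathcal G_{z-1}]$. Since $\mathbf X^{(z)}$ does not depend on the $z$th pair, the martingale differences of $\mathbf X$ are $g_z-\bar g_z$. Thus
$$
\operatorname{Cov}(\mathbf X)=\sum_z\mathbb E\big[g_zg_z^{\mathsf T}-\bar g_z\bar g_z^{\mathsf T}\big].
$$
Any vector $g$ with $\|g\|_1\le1$ satisfies $\sum_{u<v}|g(u)g(v)|\le\sum_{v\ne z}|g(v)|$. By the three cases, this applies to $g_z$ and $\bar g_z$, and for each of them the right side has mean at most $\mathbb P(z\text{ is covered})$. These probabilities sum over $z$ to at most $2\nu(\mathbf w)$, which proves (5).

Now put $\mathbf y'=\mathbf y+\zeta\mathbf 1$. Suppose that $\mathcal L_i=\{u,v\}$ and $w_i>y'(i)$. Then $X_uX_v=0$, because otherwise adding $i$ would improve an optimal matching. By (4), $|\operatorname{Cov}(X_u,X_v)|\ge\delta^2p_{\min}^2$. So (5) gives (3) for $\mathbf y'$. Moreover,
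$$
(1-\delta)\mathbf p\cdot\mathbf y'+H(\mathbf w^{\mathbf y'})
\le(1-\delta)\mathbf p\cdot\mathbf y+\Phi(\mathbf y)+K\zeta
\le\Phi(\mathbf 0)+K\zeta\le H(\mathbf w)+K\zeta .
$$
The vectors $\mathbf y'$ stay bounded as $\zeta\to0$. Any limit point satisfies (2). It also satisfies (3), because the inequalities counted there are strict. ∎

**Lemma 2.** *Let $r=2$ and $b\ge1$. Let $B_i(s)$, $s\ge1$, be independent nonnegative integer variables. Suppose that $\mathbb E[B_i(s)]\le\lambda_i$, and that $\mathbb E[(B_i(s)-k)_+]\le b\,\mathbb P(B_i(s)>k)$ for all integers $k\ge0$. Put $C_i(t)=\sum_{1\le s\le t}B_i(s)$. Then*
$$
\mathbb E\sup_{\mathbf y\ge0}\Big[\sum_iC_i\big(y(i)/q_i\big)-(1-2\delta)\,\mathbf p\cdot\mathbf y\Big]\le\frac{6b\,|\boldsymbol\lambda|}{\gamma\delta^2}.
$$

*Proof.* We use the classical method of mixtures: an exponential moment bound is averaged over $\mathbf y$.

For $B=B_i(s)$, put $G_k=\mathbb E[(B-k)_+]$. The hypothesis reads $G_k\le b(G_k-G_{k+1})$, so $G_k\le\lambda_i(1-1/b)^k$. Let $h=\delta/(2b)$ and $\theta=\log(1+h)\ge h/(1+h)$. Then
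$$
\mathbb E[e^{\theta B}]=1+hG_0+h^2\sum_{k\ge1}(1+h)^{k-1}G_k
\le1+\frac{h\lambda_i}{1-(b-1)h}\le e^{(1+\delta)\theta\lambda_i}.
$$
Therefore
$$
F(\mathbf y)=\sum_iC_i\big(y(i)/q_i\big)-(1+\delta)\,\boldsymbol\ell\cdot\mathbf y
$$
satisfies $\mathbb E[e^{\theta F(\mathbf y)}]\le1$ for every fixed $\mathbf y$. Define
$$
I=\int_{\mathbb R_+^K}e^{\theta F(\mathbf z)}\prod_u\theta\delta p_u\,e^{-\theta\delta p_uz_u}\,d\mathbf z .
$$
Then $\mathbb E[I]\le1$, and so $\mathbb E[\log I]\le0$.

For $\mathbf z\ge\mathbf y$, we have $F(\mathbf z)\ge F(\mathbf y)-(1+\delta)\boldsymbol\ell\cdot(\mathbf z-\mathbf y)$. Integrating over these $\mathbf z$ only gives, for every $\mathbf y$,
$$
I\ge e^{\theta(F(\mathbf y)-\delta\mathbf p\cdot\mathbf y)}\prod_u\Big(1+\frac{(1+\delta)\ell_u}{\delta p_u}\Big)^{-1}.
$$
Take logarithms and use $\log(1+x)\le x$. This gives
$$
\mathbb E\sup_{\mathbf y}\big[F(\mathbf y)-\delta\,\mathbf p\cdot\mathbf y\big]
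\le\frac{1+\delta}{\theta\delta}\sum_u\frac{\ell_u}{p_u}\le\frac{6b|\boldsymbol\lambda|}{\gamma\delta^2},
$$
since $1+\delta\le5/4$, $1/\theta\le9b/(4\delta)$ and $\sum_u\ell_u/p_u\le2|\boldsymbol\lambda|/\gamma$. Finally, (1) gives $(1+\delta)\ell_u+\delta p_u\le(1-2\delta)p_u$. ∎

Run oldest-first scheduling from a fixed initial state, and set $A_i(m)=0$ for $m<0$. Let $\mathcal F_n$ be generated by $\mathbf a(0),\dots,\mathbf a(n)$ and by the link states and swap outcomes before slot $n$. The *head batch* of a nonempty queue is the batch that contains its oldest request. Let $k_i$ be the number of requests of that batch that have already left.

**Lemma 3.** *Given $\mathcal F_n$, the variables $A_i(n-s)$ with $1\le s<a_i(n)$ have their original laws. If $1\le a_i(n)\le n$, the size of the head batch has the law of $A_i$ conditioned on $A_i>k_i$.*

*Proof.* The history determines every departure and the arrival slot of each departed request. Fix the link states and swap outcomes. An arrival sequence produces a given history if and only if two conditions hold for each type $i$:

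- Every batch older than the head batch has size equal to its number of departures. If the queue is empty, this applies to all batches before slot $n$.
- The head batch, if there is one and it arrived in a slot $m\ge0$, has size greater than $k_i$.

Necessity is clear. Sufficiency follows by induction on the slot, because the policy sees the queues only through $\mathbf a$. These conditions restrict separate independent batches, and they leave the younger batches free. ∎

We now prove the theorem. Split each batch as $A_i=A_i'+A_i''$ in one of two ways:

- *Case I* ($\beta<\infty$): take $A_i'=A_i$ and $b=\beta$.
- *Case II*: take $A_i'=\min(A_i,b)$ with $b=\lceil r\sigma^2/(\delta\gamma)\rceil$.

In both cases, $A_i'$ satisfies the hypotheses of Lemma 2, and $\mathbb E[(A_i'-k)_+\mid A_i>k]\le b$.

**Step 1: counting the backlog.** Let $r=2$ and fix a slot $n$. Let $C_i'(t)$ and $C_i''(t)$ be the sums of $A_i'(n-s)$ and $A_i''(n-s)$ over $1\le s\le t$. Apply Lemma 1 to $\mathbf w=\mathbf w(n)$. The resulting $\mathbf y$ is $\mathcal F_n$-measurable. With $t_i=y(i)/q_i$, we have
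$$
Q_i(n)\le Q_i(0)+C_i''(a_i)+C_i'(t_i)+\mathbf 1\{a_i>t_i\}\Big[(A_i'(n-a_i)-k_i)_++\sum_{t_i<s<a_i}A_i'(n-s)\Big].
$$
By Lemma 3, the last term has conditional mean at most $b\,\mathbf 1\{w_i>y(i)\}+(\lambda_i/q_i)w_i^{\mathbf y}$.

Put $R(n)=\sum_iC_i''(a_i)$. Summing over $i$ and applying Lemma 2, (1) and (3), we get
$$
\mathbb E|\mathbf Q(n)|\le|\mathbf Q(0)|+\mathbb E[R(n)]+(1-2\delta)\,\mathbb E\big[\mathbf p\cdot\mathbf y+H(\mathbf w^{\mathbf y})\big]
+\frac{6b|\boldsymbol\lambda|}{\gamma\delta^2}+\frac{4b\,\mathbb E[\nu(\mathbf w)]}{\delta^2p_{\min}^2}.
$$
By (2) and $1-2\delta\le(1-\delta)^2$, the third term is at most $(1-\delta)\mathbb E[H(\mathbf w)]$.

The matching $\pi(n)$ is maximal among the nonempty types in $S(n)$, so $\mathbb E[\nu(\mathbf w(n))]\le2\,\mathbb E|\pi(n)|$. Each attempt succeeds with probability at least $q_{\min}$, and only requests that have arrived can leave. Hence $q_{\min}\langle|\pi|\rangle_T\le|\boldsymbol\lambda|+O(1/T)$. Writing $H$ for $H(\mathbf w(n))$, we obtain
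$$
\langle|\mathbf Q|\rangle_T\le|\mathbf Q(0)|+\langle R\rangle_T+(1-\delta)\langle H\rangle_T+\frac{14b|\boldsymbol\lambda|}{\gamma\delta^2}+O(1/T). \tag{6}
$$

For $r>2$, use the same count with $\mathbf y=\mathbf 0$. Lemmas 1 and 2 are then not needed, and (6) holds with its fourth term replaced by $bM$.

**Step 2: large batches.** In Case I, $R=0$. Consider Case II.

Build a matching $\pi$ greedily in decreasing order of $a_i$, ignoring which links are up. Set $z_u=a_i$ if $u\in\mathcal L_i$ for some $i\in\pi$, and $z_u=0$ otherwise. Every type $i$ has a link $u$ with $z_u\ge a_i$. Keeping only the available types of $\pi$ shows that $H(\mathbf w)\ge\gamma\sum_{i\in\pi}a_i\ge\gamma|\mathbf z|/r$. With $\kappa=\delta\gamma/(2r)$, it follows that
$$
R(n)\le\sum_u\sum_{i:\,u\in\mathcal L_i}C_i''(z_u)
\le\frac\delta2H(\mathbf w)+\sum_u\sup_{t\in\mathbb Z_+}\Big[\sum_{i:\,u\in\mathcal L_i}C_i''(t)-\kappa t\Big].
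$$
Each supremum can only increase if we extend the arrivals to all negative slots. It is then the maximum of a random walk.

Since $(A-b)_+\le A^2/(4b)$ and $\sum_{i:u\in\mathcal L_i}\lambda_i\le1$, the increments of this walk have mean at most $\sigma^2/(4b)-\kappa\le-\kappa/2$. Their variance is at most $\sigma^2\sum_{i:u\in\mathcal L_i}\lambda_i$. Kingman's bound [18] states that a random walk with increment mean $-m<0$ and increment variance $v$ has expected maximum at most $v/(2m)$. Thus
$$
\mathbb E[R(n)]\le\frac\delta2\,\mathbb E[H(\mathbf w(n))]+\frac{2r^2\sigma^2|\boldsymbol\lambda|}{\delta\gamma}. \tag{7}
$$

**Step 3: the drift.** Let $V(n)$ be the total age of all waiting requests. Departures in slot $n$ remove an expected age of $\mathbb E[H(\mathbf w(n))]$. Every request present in slot $n+1$ then gains one unit. Therefore
$$
\mathbb E[V(n+1)-V(n)]=\mathbb E|\mathbf Q(n+1)|-\mathbb E[H(\mathbf w(n))].
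$$
Since $V\ge0$ and $\mathbb E|\mathbf Q(n+1)|\le\mathbb E|\mathbf Q(n)|+|\boldsymbol\lambda|$,
$$
\langle H\rangle_T\le\langle|\mathbf Q|\rangle_T+|\boldsymbol\lambda|+V(0)/T. \tag{8}
$$

Let $r=2$ and start from the empty state. In Case I, (6) and (8) give
$$
W\le\frac{15\beta}{\gamma\delta^3}=\frac{960\,\beta}{\gamma\epsilon^3}.
$$
In Case II, $b\le9\sigma^2/(4\delta\gamma)$, and (6)–(8) give
$$
W\le\frac2\delta\Big(\frac{14b}{\gamma\delta^2}+\frac{8\sigma^2}{\delta\gamma}+1\Big)\le\frac{66\,\sigma^2}{\gamma^2\delta^4}\le\frac{2\cdot10^4\,\sigma^2}{\gamma^2\epsilon^4}.
$$

**Step 4: stability.** The types and ages of the waiting requests form a countable Markov chain. Since every $\lambda_i<1$, the empty state is reachable from every state and has a self-loop. The function $|\mathbf Q|+H$ has finite sublevel sets, because $H\ge\gamma\max_ia_i$.

For any $r$ and any initial state, Case II shows that $\langle|\mathbf Q|+H\rangle_T$ is bounded in $T$. Some state therefore has positive long-run frequency and is positive recurrent. Its class contains the empty state, is aperiodic, and is the only recurrent class.

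By Fatou's lemma, $\liminf_n\big(|\mathbf Q(n)|+H(\mathbf w(n))\big)<\infty$ almost surely. So the chain visits some state infinitely often, and hence enters the recurrent class. It therefore converges in distribution from every initial state. Starting from the empty state and applying Fatou's lemma again gives $\mathbb E|\mathbf Q(\infty)|\le W|\boldsymbol\lambda|<\infty$. ∎

### B. Proof of Theorem 2

In this proof and the next, rates and averages refer to $\langle\cdot\rangle_T$ as $T\to\infty$. We may assume $W<\infty$, since otherwise there is nothing to prove. We use two facts.

First, each type is served at rate $\lambda_i$. Indeed, the backlog falls by at most $K$ per slot, so $\limsup_n\mathbb E|\mathbf Q(n)|/n>0$ would force $W=\infty$.

Second, suppose that requests of certain types leave with age above $\tau$ at rate at least $x$. Then these types have average backlog at least $\tau x$.

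The plan is to build a class of requests that can be served without wasting capacity only in very rare slots.

**The graph.** Alon, Moitra and Sudakov [17] construct graphs on $N\to\infty$ vertices with $(1-o(1))\binom N2$ edges that are edge-disjoint unions of induced matchings, each of size $N^{1-o(1)}$. There are at least $(1-o(1))N$ such matchings. Keep $2^k$ of them, where $N/4<2^k\le N/2$, and index them by $s\in\{0,1\}^k$.

Let $\Gamma$ be their union, and let $V_s$ be the vertex set of matching $s$. Each edge of $\Gamma$ lies inside exactly one $V_s$. Fix an integer $d\ge20/\eta$, and let $N\to\infty$.

**The switch.** There are four kinds of links.

- For $j\le d$ and $h\le k$, a *pool* has two sides, $P(j,h,0)$ and $P(j,h,1)$. Each side has $N^{2d+4}$ links with $p=1/2$.
- For $j\le d$ and $s\in\{0,1\}^k$, a *gate* $G(j,s)$ has $2N^d$ links with $p=1$.
- For $x\in[N]^d$, a class $U(x)$ has $N^d$ *terminals* with $p=1$.
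- Each terminal has a private *partner* with $p=1-N^{-d}$.

The *ordinary* types are all pairs of the following forms:

- one link from each side of a pool;
- a link of $G(j,s)$ and a link of $P(j,h,1-s_h)$;
- a link of $G(j,s)$ and a terminal in $U(x)$ with $x_j\notin V_s$;
- a terminal and its partner.

The *slow* types join a terminal in $U(x)$ to a terminal in $U(x')$ whenever $x_jx_j'\in\Gamma$ for every $j$. In total, $K=O(N^{2d+4}\log N)$.

Give ordinary types value $2$ and slow types value $1$. The *loss* of a matching in $S$ is the largest value of a matching in $S$ minus its own value.

**Good slots.** Let $Y$ be the number of partners that are down. It has mean $N^d$ and variance at most $N^d$. Call a slot *good* if $Y\le2N^d$ and, in every pool, the numbers of up links on the two sides differ by at least $N^{d+1}$.

Each possible difference in a pool has probability at most $N^{-d-2}$. Together with Chebyshev's inequality for $Y$, this shows that a slot is bad with probability $O(\log N/N)$.

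In a good slot, let $s^j_h$ be the side of pool $(j,h)$ with more up links. This defines $s^j\in\{0,1\}^k$ for each $j$. Call a terminal in $U(x)$ *idle* if its partner is down and $x_j\in V_{s^j}$ for all $j$. Let $C$ consist of:

- the up links on the smaller side of each pool;
- the links of all gates $G(j,s)$ with $s\ne s^j$;
- the terminals that are not idle.

Every available ordinary type meets $C$. In particular, $G(j,s^j)$ is joined only to smaller pool sides and to non-idle terminals.

There is also a matching of $|C|$ ordinary types that avoids the idle terminals. It is built as follows.

1. Match the smaller side of each pool into the larger side.
2. For $s\ne s^j$, choose $h$ with $s_h\ne s^j_h$, and match $G(j,s)$ into the surplus of pool $(j,h)$. This needs at most $2^k\cdot2N^d\le N^{d+1}$ links of any pool.
3. Match each terminal whose partner is up to that partner.
4. At most $2N^d$ non-idle terminals remain. Match each one, say in $U(x)$, into a gate $G(j,s^j)$ with $x_j\notin V_{s^j}$.

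Let $\pi^*$ be this matching together with a largest matching of slow types among the idle terminals. In any matching, charge each type that meets $C$ to one of its links in $C$. The remaining types are slow and join idle terminals. It follows that $\pi^*$ has zero loss, and that every matching $\pi$ in a good slot satisfies
$$
\operatorname{loss}(\pi)\ge\#\{\text{slow types in }\pi\text{ with a non-idle end}\}. \tag{9}
$$

In any slot, a slow type whose two partners are up can be replaced by two ordinary types. Hence, in every slot,
$$
\#\{\text{slow types in }\pi\}\le Y+\operatorname{loss}(\pi). \tag{10}
$$
In a bad slot, let $\pi^*$ be a matching of largest value with its slow types deleted. By (10), its loss is at most $Y$. Also,
$$
\mathbb E[Y;\text{bad}]\le2N^d\,\mathbb P(\text{bad})+\mathbb E[(Y-2N^d)_+]=O(N^{d-1}\log N). \tag{11}
$$

**The rates.** Put $\epsilon=N^{-d-5}$ and $\lambda_i=(1-\epsilon)\mathbb P(i\in\pi^*)$. Types of rate zero are dropped from the switch, but are kept in the definition of loss. Let $\mu$ be the total rate of the slow types.

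Condition on pool states that satisfy the requirement for a good slot. The $N^{d-o(1)}$ classes with $x\in\prod_jV_{s^j}$ are paired coordinatewise by the matchings $s^j$. For each such pair, the slot is good and both classes contain an idle terminal with probability at least $(1-1/e)^2-N^{-d}$. Thus
$$
\mu\ge N^{d-o(1)}.
$$

A *chance* for a slow type is a good slot in which both of its terminals are idle. This requires two specified partners to be down. It also determines every $s^j$, because each edge of $\Gamma$ lies inside only one $V_s$. By the symmetry of the pools, a chance has probability at most
$$
\omega=N^{-2d}\,2^{-kd}=O(N^{-3d}).
$$
In particular, $\lambda_i\le\omega$ for every slow type.

**Proof of (b).** The policy serves each type at rate $\lambda_i$, so its average value is $1-\epsilon$ times that of $\pi^*$. Its average loss is therefore at most
$$
\epsilon K+\mathbb E[Y;\text{bad}]=O(N^{d-1}\log N).
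$$
By (9)–(11), slow requests are served outside their chances at rate $o(\mu)$.

Put $\tau=1/(16\omega)$. A slow request sees a chance within $4\tau$ slots of its arrival with probability at most $1/4$. For large $N$, slow requests therefore leave with age above $4\tau$ at rate at least $\mu/2$. Hence
$$
\liminf_{T\to\infty}\sum_{i\text{ slow}}\langle Q_i\rangle_T\ge2\tau\mu. \tag{12}
$$
Some slow type thus has $W_i\ge2\tau=\Omega(N^{3d})$. Since $|\boldsymbol\lambda|\le K$, we also have $W\ge2\tau\mu/K\ge N^{2d-5}$. Our choice of $d$ ensures that
$$
N^{2d-5}\ge\epsilon^{-(2-\eta)},\qquad N^{3d-5}\ge\epsilon^{-(3-\eta)}.
$$
This proves (b).

**Proof of (a).** For a slow type, Lemma 3 and $\lambda_i\le1/\tau$ give
$$
\mathbb E[Q_i]\le\mathbb P(0<a_i\le\tau)+\mathbb P(a_i>\tau)+\lambda_i\mathbb E[a_i]\le\lambda_i\tau+\frac2\tau\,\mathbb E[a_i].
$$
By (12), the average of $\sum_{i\text{ slow}}a_i$ is at least $\tau^2\mu/2$.

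The $N^{2d}$ terminals are always up, and the pairs of terminals can be partitioned into at most $N^{2d}$ matchings. So $H(\mathbf w)\ge N^{-2d}\sum_{i\text{ slow}}a_i$. Now (8) gives, for large $N$,
$$
W\ge\frac{\tau^2\mu}{2N^{2d}K}-1\ge N^{3d-4-o(1)}\ge\epsilon^{-(3-\eta)}.\qquad\blacksquare
$$

### C. Proof of Theorem 3

We use three-party requests to make the switch choose, in each slot, a Boolean function that is insensitive to noise. Any such function allows only a few recent requests to be served.

**Test pairs.** Put $\eta=1/2000$, $D=\eta^{-2}$ and $N=2^m$, with $m$ large. A *noisy pair* $(x,x')$ consists of a uniform point $x\in\{0,1\}^m$ and a copy $x'$ in which each bit is flipped independently with probability $\eta$. For $f:\{0,1\}^m\to\{0,1\}$, let $\operatorname{NS}(f)=\mathbb P(f(x)\ne f(x'))$.

Draw $DN$ independent noisy pairs. Let $\deg(x)$ be the number of their ends at $x$. We fix an outcome with two properties:

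1. For every $f$, the fraction of the pairs that $f$ separates is within $\eta$ of $\operatorname{NS}(f)$.
2. $\sum_x\deg(x)^2\le16D^2N$.

By Hoeffding's inequality and a union bound, the first fails with probability at most $2^{N+1}e^{-2N}$. The second fails with probability at most $1/2$, since $\mathbb E[\deg(x)^2]\le8D^2$. So such an outcome exists.

**The switch.** Give each point $x$ one *socket* for each pair end at $x$, and one *main socket*. Let $n_x=\deg(x)+1$ be their number. A socket consists of two links, called port $0$ and port $1$.

We attach the standard ring gadget from the hardness proof for three-dimensional matching [19]. Add links $v_1,\dots,v_{2n_x}$, indexed cyclically. For the $j$th socket of $x$, add the two *ring types*
$$
\{v_{2j-1},v_{2j},\text{port }1\},\qquad\{v_{2j},v_{2j+1},\text{port }0\}.
$$
A matching contains at most $n_x$ ring types of $x$. If it contains exactly $n_x$, they leave the same port $b$ free in every socket of $x$, and we say that $x$ *shows* $b$. Otherwise $x$ is *broken*.

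For each drawn pair and each $b\in\{0,1\}$, a *test type* joins the ports $b$ of the pair's two sockets. For each cube edge $(x,x+e_j)$ with $x_j=0$, a *slow type* joins main port $0$ of $x$ to main port $1$ of $x+e_j$. In total, $K=4(2D+1)N$.

Define $\pi^*$ by choosing $j\le m$ uniformly and letting each $x$ show $x_j$. Include all $N/2$ slow types in direction $j$, and one test for each pair that agrees in coordinate $j$. By property 1, there are at least $(1-2\eta)DN$ such pairs.

Put $\lambda_i=(1-\epsilon)\mathbb P(i\in\pi^*)$, and drop the types of rate zero. Each slow type has rate at most $1/m$.

**Every policy must show insensitive functions.** In a given slot, let $B$ be the set of broken points. Let $f(x)$ be the value that $x$ shows, with $f=0$ on $B$.

Ring types are served at rate $(1-\epsilon)\sum_xn_x$. So the average of $|B|$ is at most $\epsilon(2D+1)N$.

By property 2 and the Cauchy–Schwarz inequality, at most $4D\sqrt{N|B|}$ pairs have a broken end. The number of tests served in the slot is therefore at most
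$$
(1-\operatorname{NS}(f)+\eta)DN+8D\sqrt{N|B|}.
$$
Tests are served at rate at least $(1-2\eta-\epsilon)DN$. By Jensen's inequality, the average of $\operatorname{NS}(f)$ is at most $3\eta+\epsilon+8\sqrt{\epsilon(2D+1)}$.

Fix a constant $\epsilon\le\eta$ so small that the averages of $\operatorname{NS}(f)$ and $|B|/N$ are at most $4\eta$ and $\eta$, respectively.

**Such functions serve few recent requests.** Let $g$ be the part of the Fourier expansion of $f$ of degree at most $1/\eta$. The standard identities for noise sensitivity and influence [20] give
$$
\operatorname{NS}(f)=2\sum_J\big(1-(1-2\eta)^{|J|}\big)\hat f(J)^2\ge\mathbb E_x\big[(f(x)-g(x))^2\big],
$$
$$
\sum_{\text{cube edges }xx'}(g(x)-g(x'))^2=2N\sum_J|J|\,\hat g(J)^2\le\frac{2N}{\eta}.
$$
Call a point *exceptional* if it is broken or if $|f-g|>1/4$ there. The first inequality shows that, on average, at most $65\eta N$ points are exceptional. Each point takes part in at most two slow services per slot.

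Call a cube edge *steep for $f$* if $g$ changes by at least $1/2$ along it. The second inequality shows that at most $8N/\eta$ edges are steep. A served slow request with no exceptional end has $f$-values $0$ and $1$ at its ends, so its edge is steep.

Let $\tau=\lfloor c'm\rfloor$, where $c'=4^{-16}\eta/(128e)$. Fix any function $f$. The number of arrivals on its steep edges during the last $\tau$ slots is a sum of independent Bernoulli variables, with mean at most $8N\tau/(\eta m)$. By the Chernoff bound, it reaches $N/16$ with probability at most
$$
\Big(\frac{128e\,\tau}{\eta m}\Big)^{N/16}\le4^{-N}.
$$
With probability at least $1-2^{-N}$, it stays below $N/16$ for all $2^N$ functions $f$ at once. This includes the function that the policy shows.

At most $N$ slow requests leave in any slot. Slow requests of age at most $\tau$ therefore leave at rate at most
$$
\Big(130\eta+\frac1{16}+2^{-N}\Big)N\le\frac N5 .
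$$
The total slow rate is $(1-\epsilon)N/2\ge2N/5$. So slow requests leave with age above $\tau$ at rate at least $N/5$, and the average backlog is at least $\tau N/5$. Since $|\boldsymbol\lambda|\le K$,
$$
W\ge\frac{\tau}{20(2D+1)}\ge c\log K
$$
for a constant $c>0$ and all large $m$. ∎

## VI. CONCLUSIONS

For a switch with one-slot lifetimes, two-party requests and independent arrival streams, full throughput is compatible with a mean waiting time that does not depend on the number of users. Oldest-first scheduling achieves both. For Bernoulli arrivals, its worst-case exponent in $1/\epsilon$ is exactly $3$. With three-party requests, no policy has a size-independent guarantee.

Several questions remain open. The best size-independent exponent for the average request, over all policies, lies between $2$ and $3$. Theorem 1 bounds an average over all requests, and we do not know whether some policy attains exponent $3$ for every type separately. We also do not know whether the fourth power of $1/\epsilon$ is needed when only second moments are bounded. Finally, our proof does not cover Bell pairs that survive for several slots, since link availability then depends on past decisions.

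## REFERENCES

[1] T. Vasantam and D. Towsley, "A throughput optimal scheduling policy for a quantum switch," arXiv:2206.03205, 2022.

[2] P. Promponas, V. Valls, and L. Tassiulas, "Full exploitation of limited memory in quantum entanglement switching," arXiv:2304.10602, 2023.

[3] S. Bhambay, T. Vasantam, and N. Walton, "Optimal scheduling in a quantum switch," 2025.

[4] R. Srikant, "LP-based algorithms for scheduling in a quantum switch," arXiv:2603.27812, 2026.

[5] M. J. Neely, "Delay analysis for max weight opportunistic scheduling in wireless systems," arXiv:0806.2345, 2008.

[6] M. J. Neely, "Delay analysis for maximal scheduling in wireless networks with bursty traffic," *Proc. IEEE INFOCOM*, 2008.

[7] M. J. Neely, E. Modiano, and Y.-S. Cheng, "Logarithmic delay for $N\times N$ packet switches under the crossbar constraint," *IEEE/ACM Trans. Netw.*, vol. 15, 2007.

[8] T. Ameen and W. Wang, "Approaching optimal scaling of queue size for an input-queued switch," arXiv:2610.37521, 2026.

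[9] N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Commun.*, vol. 47, 1999.

[10] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, "Scheduling in a queuing system with asynchronously varying service rates," *Probab. Eng. Inf. Sci.*, vol. 18, 2004.

[11] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi, "Stochastic matching with few queries: $(1-\varepsilon)$ approximation," arXiv:2002.11880, 2020.

[12] S. Behnezhad, "Stochastic matching with polynomial degree," arXiv:2611.03367, 2026.

[13] S. Ahmadian, E. Cohen, and M. Roghani, "Locally sparsified, globally near-optimal: Matching under independent vertex arrivals," arXiv:2609.27161, 2026.

[14] "Settling the query complexity of weighted stochastic matching," arXiv:2612.26918, 2026.

[15] J. van den Brand, I. L. Gørtz, C. Pabbaraju, D. Panigrahi, C. Stein, M. Stouras, O. Svensson, and A. Vakilian, "An optimal algorithm for stochastic vertex cover," arXiv:2603.27795, 2026.

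[16] S. Assadi, S. Khanna, and Y. Li, "The stochastic matching problem with (very) few queries," *Proc. ACM EC*, 2016.

[17] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253, 2011.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
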